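# Tight Competitive Bounds for Dynamic Content Caching with Changing Popularity and Hidden Refresh Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** SwiftCache learns the popularity and refresh rate of each item and converts its estimates into a timer. We determine how well any caching policy can perform when these rates change arbitrarily within known bounds. Cache capacity is unlimited, and requests and updates are Poisson with time-varying rates. The refresh rate varies by a factor of at most $\kappa$, and the normalized request rate is at most $M\ge1$. The benchmark is the best policy that knows both rate functions. With $\ell=\ln(e+M\kappa^{-2/3})$, we prove that the optimal competitive ratio is $\Theta(\min\{\sqrt M,(\kappa\ell)^{1/3},\sqrt\kappa\})$. When $1\ll\ell\ll\sqrt\kappa$, it equals $(1+o(1))\frac13(2\kappa\ell)^{1/3}$. The matching policies never read a version number. For policies that commit to a timer at each fetch, however the timer is learned, the optimal ratio is $\Theta(\min\{\sqrt M,(\kappa M)^{1/5},\kappa^{1/3}M^{1/6}\})$, which can be polynomially larger.

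## I. Introduction

An edge cache that serves dynamic content must weigh the cost of fetching an item against the cost of serving an outdated version. It sees every request, but it learns about updates only when it pays for a fetch.

For Poisson requests with known constant rates, a timer policy is optimal [1], [2]. SwiftCache, proposed by Abolhassani, Eryilmaz and Hou [1], substitutes running estimates into the optimal timer. It estimates the refresh rate from the version number read at each fetch. In simulations with constant rates and unlimited capacity it comes within about 4% of the optimum, and its authors identify adaptation to changing environments as its main strength. They give no guarantee for such environments, which leaves open how much adaptation is possible.

Two lines of work bear on this question. The first learns unknown change models for crawling and cache synchronization [3], [4], where the model being learned is fixed over time. The second is the competitive analysis of lot sizing [5], [6] and TCP acknowledgment [7], [8]. It allows arbitrary arrivals and obtains the constant ratios $2$ and $e/(e-1)$. Recent papers treat general delay costs [9], Poisson arrivals [10], and simultaneous competitive and regret guarantees [11]. In those problems the algorithm sees the cost it has accumulated, whereas a cache does not. If the refresh rate is known only within a factor $\kappa$, using a constant-competitive algorithm as a black box gives the ratio $O(\kappa)$. We know of no earlier tight bound for this setting.

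In this study, we find the optimal ratio for a cache of unlimited capacity whose request and refresh rates vary within known bounds. We determine its order for all $\kappa,M\ge1$ and its leading constant when $1\ll\ell\ll\sqrt\kappa$. The lower bounds cover all randomized policies, whether model-based or model-free. The upper bounds use no information about updates beyond the given range. Thus, in the worst case, learning the refresh rate is worth at most a constant factor, and in the stated regime it is asymptotically worth nothing. Abandoning timers, by contrast, can be worth a polynomial factor.

Three ingredients come from earlier work. The simple rule in Proposition 1 is the classical cost-balancing rule [5], [7] with a different threshold. Rounding a fractional schedule with one random offset is standard [12]. Our uniformly distributed burst lengths follow the equalizing strategy of Bell and Cover [13].

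Section II gives the model, and Section III states the optimal ratio. Section IV presents the policies that attain it. Section V compares them with timer-based learning, and Section VI concludes. The longer proofs are in the appendix.

## II. System Model

We use the unlimited-capacity model of [1] with time-varying rates. Costs then add over independent items, so we study one item, of size $b$. The cache holds its current version at time $0$.

**Demand and Update Dynamics:** Requests and updates are independent Poisson processes with deterministic rates $r(t)\in[0,r_{\max}]$ and $\lambda(t)\in[\lambda_0,\kappa\lambda_0]$. We call the pair $(r,\lambda)$ an *environment*.

**Policies:** A policy knows the costs and the bounds on the rates. It observes past requests, reads the version number at each fetch, and may randomize. It may fetch at any time. A fetch at the time of a request takes place before that request is served.

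**Fetching and Aging Costs:** A fetch costs $bc_f$. Serving a copy that is $\Delta$ versions old costs $c_a\Delta$. We measure cost in units of $bc_f$, time in units of $bc_f/(c_a\lambda_0)$, and the refresh rate in units of $\lambda_0$. Then a fetch costs $1$, and

$$1\le\lambda(t)\le\kappa,\qquad 0\le r(t)\le M:=\frac{r_{\max}\,bc_f}{c_a\lambda_0}.$$

We assume $M\ge1$. Updates after the last fetch are independent of everything the policy has seen. Expected costs are therefore unchanged if we charge $\int_s^t\lambda(u)\,du$ to a request at time $t$ whose latest fetch was at time $s$. We use this charge throughout and call $t-s$ the *elapsed time*.

**Problem Statement:** Let $C^\pi(T)$ be the expected cost of policy $\pi$ on $[0,T]$ in a given environment, and let $C^*(T)=\inf_\pi C^\pi(T)$. The benchmark may thus be tuned to the environment, but it does not foresee individual requests or updates.

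The *competitive ratio* $\rho(\pi)$ is the infimum of all $R$ for which there is a constant $a$ such that

$$C^\pi(T)\le R\,C^*(T)+a\quad\text{for all environments and all }T.$$

We seek $\rho^*(\kappa,M)=\inf_\pi\rho(\pi)$.

## III. The Optimal Ratio

Define

$$\ell=\ln\big(e+M\kappa^{-2/3}\big),\qquad G=\min\big\{\sqrt M,\ (\kappa\ell)^{1/3},\ \sqrt\kappa\big\}.$$

**Theorem 1.** *For all $\kappa,M\ge1$,*

$$G/1000\le\rho^*(\kappa,M)\le5G.$$

*A deterministic policy that never reads a version number achieves the upper bound.*

**Theorem 2.** *If $\ell\to\infty$ and $\ell/\sqrt\kappa\to0$, then*

$$\rho^*(\kappa,M)=(1+o(1))\,\tfrac13\,(2\kappa\ell)^{1/3}.$$

*Randomized policies that never read a version number achieve this ratio.*

**Proof.** Both lower bounds come from one family of environments, constructed in Appendix A. The upper bound of Theorem 1 is Proposition 1. The upper bound of Theorem 2 follows from Proposition 2 by letting $\varepsilon$ tend to zero slowly. ∎

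The cube root has the following informal explanation. Consider a quiet gap of length $g$ followed by a burst of $w$ requests. The refresh rate may have been $\kappa$ during the gap, so a policy with ratio $R$ must fetch once $gw$ is of order $R/\kappa$.

If the refresh rate was in fact low, a benchmark with elapsed time $v$ pays only $vw$. This is of order $1/R$ when $g/v$ is of order $R^2/\kappa$. The usable values of $v$ span a factor of about $e^{\ell/2}$, so the environment can force about $\kappa\ell/R^2$ fetches for each fetch of the benchmark. Equating this number with $R$ gives $R^3\asymp\kappa\ell$.

## IV. Caching without Version Feedback

To prove upper bounds, fix an environment, a horizon $T$, and an arbitrary *reference policy* of expected cost $C$. Its fetches divide $[0,T]$ into $K$ *cycles*. Let $A^*$ be its aging cost, so that $\mathbb E[K+A^*]\le C+1$.

Write $v$ for the reference's elapsed time. Each request costs the reference at least $v$. Let $N(y)$ count the requests with $v<y$. Each cycle starts at a stopping time, at which at most one request arrives, so

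$$\mathbb E N(y)\le(1+My)\,\mathbb EK.\tag{1}$$

At most $\sqrt M A^*$ requests have $v\ge M^{-1/2}$. Hence

$$\mathbb E[\text{number of requests}]\le2\sqrt M\,(C+1).\tag{2}$$

The *balancing rule with threshold $h$* adds up its own elapsed times over all requests since its last fetch, including the current request. It fetches when this sum exceeds $h$.

**Proposition 1.** *If $G=\sqrt M$, fetching at every request has ratio at most $2G$. Otherwise, the balancing rule with $h=G/\kappa$ has ratio at most $5G$.*

**Proof.** The first claim is (2).

For the second, the rule pays at most $\kappa h=G$ in aging between two of its fetches, and likewise after its last fetch. If the reference does not fetch during such an interval, it pays at least as much as the rule on those requests. The rule's total aging cost is therefore at most $A^*+GK$.

Now fix a cycle, and suppose the rule fetches at $v_1<\dots<v_m$ within it. For $i\ge2$, let $A_i$ be the sum of $v$ over the requests in $(v_{i-1},v_i]$. These requests satisfy $\sum(v-v_{i-1})>h$, and one of them is at $v_i$. Thus

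$$A_i\ge\max\Big\{v_i,\ \frac{h}{1-v_{i-1}/v_i}\Big\}.$$

Over all cycles, at most $GA^*$ indices have $A_i\ge1/G$. If $G=\sqrt\kappa$, this covers every $i\ge2$.

If $G=(\kappa\ell)^{1/3}$, each remaining index $i\geq 2$ has $v_i<1/G$ and $\ln(v_i/v_{i-1})>G^2/\kappa$. In one cycle, the number of these with $v_{i-1}\ge G/M$ is at most

$$\frac{\kappa}{G^2}\max\Big\{0,\ln\frac M{G^2}\Big\}\le\frac{\kappa\ell}{G^2}=G.$$

In either case the rule makes at most $GA^*+(G+1)K+N(G/M)$ fetches. By (1), its expected cost is at most $(G+1)\mathbb EA^*+(3G+2)\mathbb EK\le5G(C+1)$. ∎

To reach the optimal constant, we use one clock driven by time and another driven by requests. Their difference controls the speed of both. Fix $\varepsilon\in(0,1/2]$ and set

$$R=\frac{1+\varepsilon}{3}(2\kappa\ell)^{1/3},\qquad L=\frac{27R^3}{4\kappa},\qquad \bar x=(1-\varepsilon)R,$$

$$Y(x)=\frac{\varepsilon}{\sqrt M}\exp\Big(L\big[1-(1-x/R)^2\big]\Big),\qquad 0\le x\le\bar x.$$

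> **TwoClock**
>
> 1. Set $x=P=Q=0$. Draw $U$ uniformly from $[0,1)$.
> 2. Between requests, while $x<\bar x$, evolve $dP=dt/Y'(x)$ and $dx=dP/\varepsilon$. At $x=\bar x$, both $P$ and $x$ stop.
> 3. At a request, freeze real time and let a variable $D$ increase continuously by $1$. Evolve $dQ=R\,Y(x)\,dD$ and $dx=-dQ/\varepsilon$. At $x=0$, the state $x$ stops while $Q$ continues. Serve the request when this step ends.
> 4. Whenever $P+Q+U$ reaches a new integer, issue an *order*.
> 5. Execute each order, by fetching, as soon as $P$ has advanced by $1$ or $Q$ has advanced by $\varepsilon$ since it was issued. Steps 4 and 5 run during both Steps 2 and 3.

The quantity $Y(x)$ acts as an estimate of the benchmark's elapsed time. The state $x$ accounts for fetching cost that the benchmark's aging cost has not covered, and $R-x$ is held in reserve against a hidden rise in the refresh rate.

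**Proposition 2.** *For fixed $\varepsilon$, as $\ell\to\infty$ and $\ell/\sqrt\kappa\to0$, TwoClock has ratio at most $(1+87\varepsilon+o(1))R$.*

The proof is in Appendix B. Since TwoClock ignores the outcome of its fetches, each fetch can be postponed to the next request at no extra cost. It therefore keeps the property, found in [1] for constant rates, that fetches are needed only at requests.

## V. Comparison to Timer-Based Learning

A *timer policy* chooses a timer at time $0$ and at each fetch, and it fetches next at the first request after the timer expires. The choice may be randomized and may depend on the entire observed history. SwiftCache is such a policy. Let $\rho_{\rm timer}$ be the best ratio in this class, and define

$$H=\min\big\{\sqrt M,\ (\kappa M)^{1/5},\ \kappa^{1/3}M^{1/6}\big\}.$$

**Theorem 3.** *For all $\kappa,M\ge1$, we have $H/18\le\rho_{\rm timer}\le4H$. A constant timer achieves the upper bound.*

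**Proof.** *Upper bound.* If $H=\sqrt M$, use the timer $0$ and apply (2). Otherwise use $\tau=H^{-2}$, which satisfies $M\tau\ge1$.

Fetches occur at requests and are at least $\tau$ apart. Each cycle has at most $H+1$ fetches with $v<1/H$, and at most $HA^*$ fetches in total have $v\ge1/H$.

A request costs the policy more in aging than it costs the reference only if $v<\tau$, and the excess is at most $\kappa\tau$. By (1) and (2), the expected total excess is at most

$$2\kappa\tau\min\{M\tau,\sqrt M\}(C+1)\le2H(C+1).$$

The expected cost is thus at most $(3H+1)(C+1)$.

*Lower bound.* Every ratio is at least $1$, so assume $H\ge18$. Fix a timer policy and any finite initial part of an environment. We construct a block to append to it.

Consider an interval of length $1/H$ with $r=H^2$ and $\lambda=1$. A schedule that fetches only at its start has expected cost $3/2$. Let $n$ be the policy's expected number of fetches in this interval. If $n\ge H/12$, take the interval as the block.

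Suppose instead that $n<H/12$. The expected time spent with an expired timer is $n/H^2$. Each timer runs for at most $2/H^2$ with less than $2/H^2$ remaining. These two kinds of time have expected total at most

$$\frac{3n+2}{H^2}\le\frac1{2H}.$$

Hence at some deterministic instant of the interval, with probability at least $1/2$, the timer has at least $2/H^2$ remaining.

Cut the interval at that instant. Append a gap of length $H^{-2}$ with $r=0$ and $\lambda=\kappa$. Then append a burst of length $d=\min\{H^{-2},M^{-1/2}\}$ with $r=M$ and $\lambda=1$. The policy's expected cost is at least

$$\frac12\cdot\frac{\kappa}{H^2}\cdot Md=\frac12\min\Big\{\frac{\kappa M}{H^4},\frac{\kappa\sqrt M}{H^2}\Big\}\ge\frac H2.$$

A schedule that fetches at the start of the block and at the start of the burst has expected cost at most $3$.

In both cases the policy pays at least $H/18$ times the cost of a fixed schedule, and that cost is at least $1$. Appending blocks indefinitely proves the bound. ∎

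For example, when $M=\kappa^4$ and $\kappa\to\infty$, every timer policy has ratio $\Omega(\kappa)$, while the optimal ratio is asymptotic to $\frac13(\frac{20}{3}\kappa\ln\kappa)^{1/3}$. For fixed $\kappa$, the best timer ratio grows as $M^{1/6}$, while the optimal ratio stays bounded.

## VI. Conclusion

For unlimited capacity and rates that vary arbitrarily within known bounds, these results identify how far the worst-case performance of SwiftCache can be improved. No method of learning timers beats the best constant timer by more than a constant factor. Reacting to requests between fetches lowers the ratio from order $H$ to order $G$, and no policy achieves a smaller order.

The hard environments change on the time scale of a fetch cycle, so they are consistent with the good performance at constant rates reported in [1]. We have not treated limited capacity or bounds on the speed of change. The leading constant outside the regime of Theorem 2 also remains open.

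## Appendix

### A. Lower Bounds in Theorems 1 and 2

**Lemma 1.** *Let $R\ge1$ be an integer, $\varepsilon\in(0,1]$, and $J=3R+3$. Define*

$$\sigma_j=(1+\varepsilon)\frac{3R(J-j)}{2\kappa}+\frac1{6R},\qquad 1\le j\le J.$$

*If $\sigma_1\le1/2$ and $\sqrt M\prod_{j=1}^J(1-\sigma_j)\ge18R/\varepsilon$, then $\rho^*\ge R$.*

**Proof.** Set $t_0=2/\sqrt M$ and, for $1\le j\le J$,

$$t_j=\frac{t_{j-1}}{1-\sigma_j},\qquad w_j=\frac{2}{3Rt_j},\qquad d_j=\frac{w_j}M,\qquad g_j=\frac{(1+\varepsilon)(J-j)}{\kappa w_j}.$$

Then $d_j\le t_0/(6R)$ and $t_{j-1}+g_j+d_j\le t_j$. The hypothesis gives $w_j\ge6/\varepsilon$. Hence $w_j-3\ge w_j/(1+\varepsilon)$, and

$$\kappa g_j\Big(\frac{w_j}3-1\Big)\ge\frac{J-j}3.\tag{3}$$

Episode $j$ consists of a gap of length $g_j$ with $r=0$, followed by a burst with $r=M$ and $\lambda=1$. It has two forms.

- In the *low* form, $\lambda=1$ in the gap, and the burst has an independent length uniform on $[0,d_j]$.
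- In the *high* form, $\lambda=\kappa$ in the gap, and the burst has length $d_j$.

Fix a policy and any finite initial part of an environment. Let $f_i$ be the probability that the policy fetches during episode $i$ when low episodes $1,2,\dots$ are appended. Let $j$ be the first index with $f_j<2/3$, or $j=J$ if there is none. Our block consists of low episodes $1,\dots,j-1$ followed by high episode $j$.

*Cost of the policy.* Each low episode of the block costs at least $2/3$ in expectation. In the high episode, let $\zeta$ be the burst time that passes before the episode's first fetch. Set $\zeta=0$ if the policy fetches in the gap, and $\zeta=d_j$ if it does not fetch at all.

Until that fetch, the policy observes only requests. The two forms can therefore be coupled until the fetch or the independent end of the low burst, which gives $1-f_j=\mathbb E\zeta/d_j$.

By optional stopping, the expected number of requests up to and including $\zeta$ is $M\mathbb E\zeta=w_j(1-f_j)$. At most one of them is served fresh, and each of the others costs at least $\kappa g_j$. By (3), the high episode costs at least $(J-j)/3$ in expectation. This also holds trivially when $j=J$. The expected cost of the block is thus at least

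$$\frac23(j-1)+\frac{J-j}{3}=R+\frac j3+\frac13.$$

*Cost of a reference schedule.* The reference fetches once, at the end of the high gap. It leaves the block with elapsed time $d_j\le t_0$, and $\lambda=1$ since its fetch. We may therefore assume that it enters every block in this condition, as it does at time $0$.

In low episode $i$ it serves $w_i/2$ requests on average, each at cost at most $t_i$. In the high episode its expected aging cost is $w_jd_j/2\le w_jt_j/2$. Since $w_it_i/2=1/(3R)$, its expected cost is at most $1+j/(3R)$.

The policy's expected cost therefore exceeds $R$ times the reference's by at least $1/3$. Some deterministic choice of the burst lengths preserves this excess. Fix that choice and repeat the construction. After $m$ blocks, $C^\pi(T)\ge RC^*(T)+m/3$, so $\rho(\pi)\ge R$. ∎

**Proof of the lower bound in Theorem 1.** Take $\varepsilon=1$ and $R=\lfloor e^{-6}G\rfloor$, and suppose first that $R\ge1$. Since $J\le6R$,

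$$\sigma_1\le\frac{18R^2}\kappa+\frac16\le\frac12,\qquad \sum_j\sigma_j\le\frac{54R^3}\kappa+1.$$

Because $1-\sigma\ge e^{-2\sigma}$ on $[0,1/2]$, Lemma 1 applies provided that

$$\ln(\sqrt M/R)\ge5+108R^3/\kappa.\tag{4}$$

Put $m=M\kappa^{-2/3}$. Then

$$\ln(\sqrt M/G)\ge\max\big\{0,\ \tfrac12\ln m-\tfrac13\ln\ell\big\}\ge\ell/6-1.$$

For the last step, $\ell<2$ if $m\le e$, and $\ln m\ge\ell-\ln2$ otherwise. Hence $\ln(\sqrt M/R)\ge5+\ell/6$, while $108R^3/\kappa\le108e^{-18}\ell$. This proves (4).

Since every ratio is at least $1$, in all cases $\rho^*\ge\max\{1,\lfloor e^{-6}G\rfloor\}\ge G/1000$. ∎

**Proof of the lower bound in Theorem 2.** Fix $\varepsilon\in(0,1)$ and take $R=\lfloor\frac{1-\varepsilon}3(2\kappa\ell)^{1/3}\rfloor$. Then $\sigma_1=O(R^2/\kappa+1/R)\to0$, so

$$-\sum_j\ln(1-\sigma_j)=(1+o(1))(1+\varepsilon)(1-\varepsilon)^3\,\frac\ell2.$$

On the other hand, $\ln(\sqrt M/R)=\ell/2-O(\ln\ell)$. Since $(1+\varepsilon)(1-\varepsilon)^3<1$, Lemma 1 eventually applies. Now let $\varepsilon\to0$. ∎

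### B. Proof of Proposition 2

We use the parameters of Section IV. All $o(\cdot)$ terms depend only on $\varepsilon$, $\kappa$ and $M$. Define

$$\gamma(x)=\frac{Y(x)}{Y'(x)}=\frac{R^2}{2L(R-x)}=\frac{2\kappa}{27R(R-x)}.\tag{5}$$

This function is increasing. Since $L=(1+\varepsilon)^3\ell/2$, the assumptions give

$$\gamma(0)\to\infty,\qquad \bar\gamma:=\gamma(\bar x)=o(R),\qquad \gamma'\le\eta:=\frac1{2L\varepsilon^2}\to0.$$

Also $(1-\varepsilon^2)L\ge\ell/2$, and therefore

$$RY(\bar x)\ge\varepsilon R\kappa^{-1/3}\to\infty.\tag{6}$$

We have $d\ln Y=dx/\gamma$, $d\ln\gamma=\gamma'\,d\ln Y$, and $|dx|\le d(P+Q)/\varepsilon$. These imply the following *slow variation* property: while $P+Q$ advances by at most $3$, both $Y(x)$ and $Y'(x)$ change by a factor $1+o(1)$.

We work on the extended time line in which each request occupies the interval of Step 3, and we call its points *moments*. A reference fetch at a request is placed just before that interval. We condition on the requests and the reference schedule. Then $x$, $P$ and $Q$ are deterministic, and only $U$ is random. The expected number of orders is the total advance of $P+Q$.

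**Lemma 2.** *Consider a cycle that ends with state $x_e$. Let $A=\int v\,dD$ over the cycle, and let $N_0$ count its requests with $v<Y(0)$. The advance of $P+Q$ during the cycle is at most*

$$RA+x_e+RY(0)N_0+(4\varepsilon+o(1))R.$$

**Proof.** We bound the integral of $dP+dQ-Rv\,dD$. Request mass processed at $x=0$ contributes $R(Y(0)-v)\,dD$, for a total of at most $RY(0)N_0$.

Let $Q^+$ be the part of $Q$ accumulated while $x>0$, so that $dQ^+=dP-\varepsilon\,dx$. With $q=v/Y(x)$, the remaining contribution is

$$dP+(1-q)\,dQ^+=(2-q)\,dP-\varepsilon\,dx+\varepsilon q\,dx.$$

Define $\phi(x)=\int_x^{\bar x}dz/Y(z)$. Then $q\,dx=\phi\,dv-d(v\phi)$. Once $\eta\le1/2$, we have $(1/Y')'=(\gamma'-1)/Y\le-1/(2Y)$, which gives $\phi\le2/Y'$. Together with $\phi(\bar x)=0$, this shows that $\phi\,dv\le2\,dP$.

Let $v_e$ be the length of the cycle. The remaining contribution integrates to at most

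$$\int(2+2\varepsilon-q)\,dP+\varepsilon R-\varepsilon v_e\phi(x_e).\tag{7}$$

Let $\xi(v)=Y^{-1}(v)$ on $[Y(0),Y(\bar x)]$, extended by $0$ below this range and by $\bar x$ above it. Whenever $P$ is running, $dP=q\gamma(x)\,dv/v$. We split the integral in (7) into three ranges.

- For $v<Y(0)$, we have $dP\le\bar\gamma\,dv/Y(0)$. This range contributes at most $3\bar\gamma$.
- For $v>Y(\bar x)$, the integrand is positive only when $v<3Y(\bar x)$. Since $q(2+2\varepsilon-q)\le(1+\varepsilon)^2$, this range contributes at most $3\bar\gamma$.
- In between, $d\xi=\gamma(\xi)\,dv/v$ and $\gamma(x)\le\gamma(\xi)\max\{1,q^{-\eta}\}$. The integrand is at most $((1+\varepsilon)^2+o(1))\,d\xi$, because

$$\sup_{q>0}\ q(2+2\varepsilon-q)\max\{1,q^{-\eta}\}=(1+\varepsilon)^2+o(1).$$

With $\xi_e=\xi(v_e)\le R$, the integral is thus at most $\xi_e+(3\varepsilon+o(1))R$.

It remains to show that $\xi_e-\varepsilon v_e\phi(x_e)\le x_e+o(R)$. This is immediate if $\xi_e\le x_e$. Otherwise $v_e\ge Y(\xi_e)$, and

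$$\xi_e-x_e-\varepsilon v_e\phi(x_e)\le\int_{x_e}^{\xi_e}\Big(1-\frac{\varepsilon Y(\xi_e)}{Y(z)}\Big)dz\le\bar\gamma\ln\frac1\varepsilon=o(R).$$

Indeed, the last integrand is at most $1$, and it is nonpositive once $\xi_e-z\ge\bar\gamma\ln(1/\varepsilon)$. ∎

For a real time $u$, let $n(u)$ count the requests in $(u,T]$ that TwoClock serves before its first fetch after $u$. Its aging cost is $\int_0^T\lambda(u)n(u)\,du$. Define $n^*(u)$ in the same way for the reference.

**Lemma 3.** *For a cycle that ends with state $x_e$, with both integrals taken over the cycle,*

$$\mathbb E_U\int\lambda(u)n(u)\,du\le\frac4\varepsilon\int\lambda(u)n^*(u)\,du+R-x_e+(81\varepsilon+o(1))R.$$

**Proof.** In the last cycle $n\le n^*$, and the claim is immediate. Otherwise the cycle ends with a reference fetch at a moment $s$. Put $y=Y(x_e)$, and write $P(u,s)$ and $Q(u,s)$ for the advances of the clocks from $u$ to $s$.

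The first order after $u$ is issued within an advance of $1$ in $P+Q$. Until it is executed, the advance since $u$ is at most $2+\varepsilon$ in $P+Q$ and at most $1+\varepsilon$ in $Q$. Hence $n(u)\le n^*(u)$ whenever $P(u,s)+Q(u,s)\ge3$. For all other $u$, slow variation gives

$$n(u)\le\frac2{Ry}.\tag{8}$$

If in addition $Q(u,s)\ge\varepsilon$, then $n^*(u)\ge\varepsilon/(2Ry)$, so $n(u)\le(4/\varepsilon)n^*(u)$.

The remaining moments form a final segment $I$ of the cycle, on which $P(u,s)+Q(u,s)<3$ and $Q(u,s)<\varepsilon$. If $Ry>2$, then (8) forces the integer $n(u)$ to vanish on $I$. So assume $Ry\le2$.

By (6) and slow variation, $x<\bar x$ throughout $I$. If $p\le3$ is the advance of $P$ on $I$, the real length of $I$ is therefore $(1+o(1))\,py/\gamma(x_e)$.

Let $z=\min\{p,1\}$, and let $u_1$ be the last moment with $P(u_1,s)=z$. Consider the first order issued after $u_1$. If it is issued before $s$, then until $s$ the clock $P$ advances by less than $1$ and $Q$ by less than $\varepsilon$. So this order is not executed before $s$, and its fetch collects every update made in $I$.

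The advance of $P+Q$ from $u_1$ until this order is issued is a uniform variable $V$ on $(0,1]$. From any $u\in I$ until the order is executed, $Q$ thus advances by at most $2\varepsilon+(V-z)^+$. Consequently,

$$\mathbb E_U\,n(u)\le(1+o(1))\,\frac{2\varepsilon+(1-z)^2/2}{Ry}.$$

Finally, $p(1-z)^2\le4/27$, with equality at $p=1/3$. Using (5), the segment $I$ contributes at most

$$(1+o(1))\frac{\kappa}{R\gamma(x_e)}\Big(6\varepsilon+\frac2{27}\Big)=(1+o(1))(1+81\varepsilon)(R-x_e).\qquad ∎$$

We now add the bounds of Lemmas 2 and 3. The term $x_e$ cancels in every cycle, and the quantities $A$ sum to at most $A^*$. By (1),

$$RY(0)\,\mathbb EN(Y(0))\le R\Big(\frac\varepsilon{\sqrt M}+\varepsilon^2\Big)\mathbb EK\le2\varepsilon R\,\mathbb EK.$$

The expected cost of TwoClock is therefore at most

$$\Big(R+\frac4\varepsilon\Big)\mathbb EA^*+(1+87\varepsilon+o(1))R\,\mathbb EK\le(1+87\varepsilon+o(1))R\,(C+1).$$

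Taking the infimum over reference policies proves Proposition 2. ∎
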